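\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsfonts,amsmath}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Space-time eigenvalue correlations of the real Ginibre ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the entries of a real $N\times N$ matrix perform independent Brownian motions. For $N\ge 2n$, the general $n$-point correlation of real and complex eigenvalues, taken at arbitrary positive times, is evaluated as an explicit integral of Pfaffians. Neither the dimension of the integral nor the size of the Pfaffians depends on $N$. The scaling limits of all these correlations are computed about each real point of the bulk, on the time scale $N^{-1}$, and about the real edge, on the time scale $N^{-1/2}$. It follows that the largest real eigenvalue, observed at finitely many times, has a joint limit law.
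\end{abstract}

\maketitle

Dyson's Brownian motion model \cite{Dy62} adds a time variable to random matrix theory, by letting the entries of a Hermitian matrix diffuse. The eigenvalues then form a diffusion of their own. In the classical cases their correlations at several times are determinants or Pfaffians, just as they are at one time \cite{EM98,NF98}. For Ginibre's non-Hermitian matrices \cite{Gi65} the eigenvalue motion is not autonomous, since it is driven by the overlaps of left and right eigenvectors \cite{BD18}. With real entries there is the further feature that two real eigenvalues may collide and leave the axis as a conjugate pair, or the reverse.

At a single time the real ensemble is well understood. The joint eigenvalue density is due to Lehmann and Sommers \cite{LS91} and Edelman \cite{Ed97}, and the mean densities were found in \cite{EKS94,Ed97}. Forrester and Nagao \cite{FN07} constructed the skew orthogonal polynomials, and so expressed all correlations of the real eigenvalues, and of the complex eigenvalues, as Pfaffians. Mixed correlations, odd $N$ and the scaling limits are treated in \cite{BS09,SW08,FM09}, and the bulk limit is known to be universal \cite{Os24}. The largest real eigenvalue, which governs the non-oscillatory modes in May's stability problem \cite{Ma72}, has a limit law \cite{RS14,PTZ17}.

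Much less is known when the times differ. Let $G(t)$ be an $N\times N$ matrix of independent standard real Brownian motions, so that $G(1)$ is a real Ginibre matrix. Tribe and Zaboronski \cite{TZ14} introduced the spins $\sgn\det(G(t)-x)$, which flip at the real eigenvalues, and proved that
\begin{equation}\label{tz}
\lim_{N\to\infty}\Big\langle \sgn\det(G(1)-x)\,\sgn\det(G(1+\tau/N)-x')\Big\rangle
=\erfc\sqrt{\tfrac12\big((x-x')^2+\tau\big)} .
\end{equation}
They also represented the equal time bulk correlations by an integral over the unitary group (see too \cite{TZ23}), and suggested that such a formula should exist for several times. For complex entries, space-time fluctuations on mesoscopic scales are determined in \cite{BCH24}. On the microscopic scale the two-point function of complex ensembles has recently been obtained by the replica method \cite{FL26,Fy26}, and a Kac--Rice derivation for the complex Ginibre case is announced in \cite{Fy26}. We know of no published formula for a multi-time correlation of the real ensemble beyond the two-spin calculation of \cite{TZ14}.

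In this Letter the correlations of \cite{FN07} are extended to arbitrary times, for any number of real and complex eigenvalues. Theorem 1 is the formula for finite $N$, and Theorem 2 gives its limits in the real bulk and at the real edge. Any even number of spins may be included.

Three of the tools are taken from earlier work. These are the Jacobians for invariant subspaces \cite{EKS94,Ed97}, the Kac--Rice approach to non-Hermitian eigenvalues \cite{Fy25}, and the averaging of real determinants by an antisymmetric auxiliary matrix \cite{SW08,APS09}. The obstacle to combining them is that a real eigenvalue contributes the absolute value of a determinant. In \cite{TZ14} the absolute value is cancelled against a spin. Here we attach to each real eigenvector a second vector, defined by a randomly forced Jordan chain. This supplies a second copy of the same determinant, and puts real and complex eigenvalues on an equal footing.

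To state the result, let $G_1,\dots,G_p$ be centred, jointly Gaussian, real $N\times N$ matrices with
\[
\langle (G_i)_{ab}(G_j)_{a'b'}\rangle=C_{ij}\,\delta_{aa'}\delta_{bb'} .
\]
Some of them may coincide, and the covariance matrix of the distinct ones is assumed positive definite. The main example is $G_j=G(t_j)$ with $t_j>0$, for which $C_{ij}=\min(t_i,t_j)$.

To each $j$ assign a point $z_j=x_j+iy_j$ and one of three types: spin ($y_j=0$), real eigenvalue ($y_j=0$), or complex eigenvalue ($y_j>0$). Points assigned to the same matrix are distinct. The correlation $\rho_N(z_1,\dots,z_p)$ is the Lebesgue density, in the variables of eigenvalue type, of
\[
\Big\langle\prod_{j\ {\rm spin}}\sgn\det(G_j-x_j)\ \sum\ \prod_{j\ {\rm not\ spin}}\delta_{\lambda_j}(dz_j)\Big\rangle .
\]
The sum is over eigenvalues $\lambda_j$ of $G_j$ of the prescribed type, no eigenvalue of a matrix being used twice. With one matrix and no spins, these are the correlations of \cite{FN07,BS09}.

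Each $j$ is given a block of one or two consecutive indices, with the following data.
\[
\begin{array}{c|c|c|c|c}
\text{type}&\text{size}&\zeta&\Lambda_j&d\nu_j\\ \hline
\text{spin}&1&x&(x)&dc\quad(c>0)\\[1mm]
\text{real}&2&x,\ x&\begin{pmatrix}x&b\\0&x\end{pmatrix}&c\,db\,dc\quad(b,c>0)\\[4mm]
\text{complex}&2&z,\ \bar z&\begin{pmatrix}x&b\\-y^2/b&x\end{pmatrix}&2y(1-y^2/b^2)\,db\quad(b>y)
\end{array}
\]
Let $m=2n$ be the total number of indices, assumed even. Thus $n=p$ if there are no spins. The letters $\alpha,\beta,k,l$ run over $1,\dots,m$, and $k\sim\alpha$ means that $k$ and $\alpha$ are in the same block. An index inherits the matrix of its block, which defines $G_\alpha$ and $C_{\alpha\beta}$. Put $Z=\diag(\zeta_\alpha)$, $\Lambda=\oplus_j\Lambda_j$ and $d\nu=\prod_jd\nu_j$.

Call the last index of a spin block or of a real block \emph{marked}. For marked $k$ let $c_k$ be the variable $c$ of its block, and otherwise put $c_k=0$. With $e_k$ the unit vectors of $\mathbb R^m$, define
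\[
(d_{\alpha k},\,L_{\alpha k})=
\begin{cases}
(c_k,\ (\Lambda-\zeta_\alpha)e_k),&k\not\sim\alpha,\\
(1,\ 0),&k\sim\alpha,\ k\text{ marked},\\
(0,\ e_k),&k\sim\alpha,\ k\text{ not marked}.
\end{cases}
\]
Let $R$ range over the real positive definite $m\times m$ matrices whose diagonal blocks are identities, with $dR$ the Lebesgue measure on the independent entries. Writing $\circ$ for the entrywise product, set
\begin{align}
\Sigma&=C\circ R+\diag(c_k^2),\nonumber\\
\Xi_{\alpha k,\beta l}&=(C_{\alpha\beta}-C_{\alpha l}-C_{k\beta}+C_{kl})R_{kl}+d_{\alpha k}d_{\beta k}\delta_{kl},\label{cov}\\
(T_{\alpha k})_l&=(C_{\alpha l}-C_{kl})R_{kl}-d_{\alpha k}c_k\delta_{kl}.\nonumber
\end{align}
The matrix $\Sigma$ is positive definite by the Schur product theorem.

Finally, let $Q$ be an antisymmetric $m\times m$ matrix whose entries above the diagonal are independent complex Gaussians of density $e^{-|\cdot|^2}/\pi$. Write $Q^\sharp=(Q^{-1})^T$ and
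\begin{align}
P(Q)&=\Pf Q\ \Pf(\bar Q\circ C+ZQ^\sharp Z),\nonumber\\
\Omega_{(k,\alpha),(l,\beta)}&=\bar Q_{\alpha\beta}\big(\Xi_{\alpha k,\beta l}-T_{\alpha k}^T\Sigma^{-1}T_{\beta l}\big)
+Q^\sharp_{\alpha\beta}\,M_{\alpha k}^TRM_{\beta l},\qquad
M_{\alpha k}=L_{\alpha k}+\Lambda\Sigma^{-1}T_{\alpha k}.\label{om}
\end{align}
The rows and columns of this and all similar $m^2\times m^2$ antisymmetric matrices are ordered lexicographically in $(k,\alpha)$.

\medskip\noindent
\textbf{Theorem 1.} \emph{For $m=2n$ even and $N\ge m$, and with $\kappa_n=2^n(2\pi)^{-n^2}$,}
\begin{equation}\label{main}
\rho_N=\frac{\kappa_n}{\prod_{i=1}^n(N-2i)!}\int\frac{d\nu\,dR}{(\det R)^{m+1/2}}
\Big(\frac{\det R}{\det\Sigma}\Big)^{N/2}e^{-\frac12\tr\Sigma^{-1}\Lambda^TR\Lambda}
\Big\langle P(Q)^{N-m}(\Pf Q)^m\Pf\Omega\Big\rangle_Q .
\end{equation}

\medskip
Pointwise statements about $\rho_N$ will refer to this version of the density. For one complex eigenvalue with $C=1$ we have $R=\Sigma=1$, $(\Pf Q)^2\Pf\Omega=1$ and $P=|Q_{12}|^2+|z|^2$. Then (\ref{main}) evaluates to
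\[
\sqrt{\frac2\pi}\,\frac{\Gamma(N-1,|z|^2)}{\Gamma(N-1)}\,y\,e^{2y^2}\erfc(\sqrt2y),
\]
which is the density found in \cite{Ed97}.

To prove (\ref{main}), take independent standard Gaussian vectors $w_k\in\mathbb R^N$, independent of the matrices. Consider the equations
\begin{equation}\label{eq}
G_kv_k-c_kw_k=V\Lambda e_k\qquad(k=1,\dots,m).
\end{equation}
Here $V=(v_1,\dots,v_m)$ is a real $N\times m$ matrix whose columns are orthonormal within each block. The unknowns are these frames, the variables $b$ and $c$, and the points $z_j$ of eigenvalue type. A frame $(v,v')$ carries the measure $dv\,dv'$, the product of the surface measures on $S^{N-1}$ and on the unit sphere of $v^\perp$.

The equations decouple over the blocks. We count the solutions and compute the Jacobian for each type, writing $H=G_j-x_j$. Determinants are taken in an orthonormal basis which begins with the frame and continues with the columns of a matrix $E$.

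For a spin the equation is $Hv=cw$. Almost surely it has exactly one solution. The Jacobian in $(v,c)$ is $|\mathcal J|$, where $\mathcal J=\det[w,HE]$. Since $\det H=c\mathcal J$, the spin times the Jacobian equals $\mathcal J$.

For a real eigenvalue the equations are
\[
Hv=0,\qquad Hv'=bv+cw .
\]
Given a simple real eigenvalue, the compression $H_\perp$ of $H$ to $v^\perp$ is invertible. The projection of the second equation on $v^\perp$ therefore determines $v'$ and $c>0$, and the condition $b>0$ fixes the sign of $v$. So almost surely there is one solution for each real eigenvalue. The first equation involves only $(x,v)$, and has Jacobian $|\det H_\perp|$. The second has Jacobian $|\mathcal J|$ in $(v',b,c)$, where $\mathcal J=\det[v,w,HE]$. Moreover $\det H_\perp=\det[v,Hv',HE]=c\mathcal J$. The total Jacobian is thus $c\mathcal J^2$, which is free of absolute values.

For a complex eigenvalue the frame spans the corresponding invariant plane. Almost surely there are two solutions, $\pm(v,v')$, with $b>y$. Variations of the frame normal to the plane give the factor $|\det(E^TG_jE-z)|^2$. The variables $x,y,b$ and the rotation of the frame within the plane give the factor $2(b-y^2/b)\cdot 2y/b$. After division by two, this last factor is the density of $\nu_j$.

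Almost surely, every solution of (\ref{eq}) which uses no eigenvalue twice has $R:=V^TV>0$. Indeed, eigenvectors of one matrix with distinct eigenvalues are independent. The distinct matrices have a joint density, so their invariant subspaces are in general position. Given the matrices, each marked vector has a density on its sphere, independently of the others, and $m\le N$. Conversely, $R>0$ prevents an eigenvalue from being used twice.

The three Jacobians can be written in one form. Let the columns of $V^\perp$ be an orthonormal basis of the orthogonal complement of $V$. Put $f_{\alpha k}=(G_\alpha-\zeta_\alpha)v_k$ for $k\not\sim\alpha$. For $k\sim\alpha$ put $f_{\alpha k}=w_k$ if $k$ is marked, and $f_{\alpha k}=v_k$ if not. By column operations using (\ref{eq}), the product of the determinants found above is
\[
\prod_{\alpha=1}^m\frac{\det K_\alpha}{\det[V,V^\perp]}=(\det R)^{-m/2}\prod_{\alpha=1}^m\det K_\alpha,\qquad
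K_\alpha=[f_{\alpha1},\dots,f_{\alpha m},(G_\alpha-\zeta_\alpha)V^\perp].
\]

We now use the Kac--Rice formula \cite[Thms.~6.2 and 6.4]{AW09}. It applies to a smooth Gaussian field $\Psi$ from a $d$-dimensional manifold to $\mathbb R^d$, with nondegenerate law at each point and almost surely nondegenerate zeros. It states that the mean of a weighted count of the zeros is the integral of the density of $\Psi$ at $0$ times the conditional mean, given $\Psi=0$, of the weight times $|\det d\Psi|$.

Each row of the left side of (\ref{eq}) is Gaussian with covariance $\Sigma$, and the rows are independent. Hence
\begin{equation}\label{kr}
\rho_N=\int d\nu\,dV\ \frac{e^{-\frac12\tr\Sigma^{-1}\Lambda^TR\Lambda}}{(2\pi)^{mN/2}(\det\Sigma)^{N/2}(\det R)^{m/2}}
\Big\langle\prod_\alpha\det K_\alpha\,\Big|\,(\ref{eq})\Big\rangle .
\end{equation}
The number of solutions is bounded, so (\ref{kr}) converges absolutely after integration over the points of eigenvalue type.

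On the solutions of (\ref{eq}) we have
\[
f_{\alpha k}=VL_{\alpha k}+g_{\alpha k},\qquad g_{\alpha k}=(G_\alpha-G_k)v_k+d_{\alpha k}w_k .
\]
Before conditioning, a row of the $g_{\alpha k}$ has covariance $\Xi$, and its covariance with the same row of the left side of (\ref{eq}) is $T$. By Gaussian regression, $f_{\alpha k}$ has conditional mean $VM_{\alpha k}$, and the rows remain independent with covariance $\Xi-T^T\Sigma^{-1}T$. The columns $(G_\alpha-\zeta_\alpha)V^\perp$ are independent of all these vectors. They have mean $-\zeta_\alpha V^\perp$, and corresponding entries have covariance $C_{\alpha\beta}$.

Let $\mathsf M_\alpha$ be the conditional mean of $K_\alpha$. Let $\mathcal C_{\alpha\beta}$ be the $N\times N$ covariance between a row of $K_\alpha$ and the same row of $K_\beta$. Write $\det K_\alpha$ as the Berezin integral of $\exp(\bar\psi_\alpha^TK_\alpha\psi_\alpha)$. Averaging the product of these exponentials gives
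\[
\exp\Big(\sum_\alpha\bar\psi_\alpha^T\mathsf M_\alpha\psi_\alpha-\sum_{\alpha<\beta}(\bar\psi_\alpha^T\bar\psi_\beta)(\psi_\alpha^T\mathcal C_{\alpha\beta}\psi_\beta)\Big).
\]
The quartic factor is the $Q$-average of $\exp\sum_{\alpha<\beta}(Q_{\alpha\beta}\bar\psi_\alpha^T\bar\psi_\beta-\bar Q_{\alpha\beta}\psi_\alpha^T\mathcal C_{\alpha\beta}\psi_\beta)$. The Berezin integral is now Gaussian. With $\mathsf M=\oplus_\alpha\mathsf M_\alpha$,
\begin{align}
\Big\langle\prod_\alpha\det K_\alpha\,\Big|\,(\ref{eq})\Big\rangle
&=(-1)^{nN}\Big\langle\Pf\begin{bmatrix}1_N\otimes Q&\mathsf M\\-\mathsf M^T&-[\bar Q_{\alpha\beta}\mathcal C_{\alpha\beta}]\end{bmatrix}\Big\rangle_Q\nonumber\\
&=\Big\langle(\Pf Q)^N\Pf\big[\bar Q_{\alpha\beta}\mathcal C_{\alpha\beta}+Q^\sharp_{\alpha\beta}\mathsf M_\alpha^T\mathsf M_\beta\big]\Big\rangle_Q .\label{gr}
\end{align}
The sign in the first line is fixed by setting $Q=0$, and the second line is the Schur complement formula for Pfaffians.

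Since $V^TV^\perp=0$, the last matrix is the direct sum of $\Omega$ and of $N-m$ copies of $\bar Q\circ C+ZQ^\sharp Z$. This gives the $Q$-average in (\ref{main}). The same Schur complement formula shows that $P$ is a polynomial in $Q,\bar Q$. It also shows that $(\Pf Q)^m\Pf\Omega$ is a polynomial in $Q$, $\bar Q$ and the entries of $R^{1/2}M$ and $\Xi-T^T\Sigma^{-1}T$.

The integrand of (\ref{kr}) thus depends on $V$ only through $R$. The image of $dV$ is
\[
\prod_{i=0}^{m-1}|S^{N-1-i}|\,(\det R)^{(N-m-1)/2}\,dR ,
\]
and the duplication formula for the gamma function gives
\[
(2\pi)^{-mN/2}\prod_{i=0}^{m-1}|S^{N-1-i}|=\frac{\kappa_n}{\prod_{i=1}^n(N-2i)!}.
\]
This proves Theorem 1.

We turn to large $N$ for the Brownian matrix $G(t)$. Put $s=u\sqrt N$, and evaluate $\rho_N$ at the points $s+z_j$ and times $t_j=1+\varepsilon\tau_j$, with fixed $\tau_j\ge0$. The two regimes are
\begin{equation}\label{reg}
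\text{bulk: }\ |u|<1,\quad\varepsilon=\frac1{(1-u^2)N};\qquad\qquad
\text{edge: }\ u=1,\quad\varepsilon=\frac1{\sqrt N}.
\end{equation}
From now on $Z,\Lambda,L$ are formed from the $z_j$, while $\Xi,T$ are given by (\ref{cov}) with $C$ replaced by $\Gamma_{\alpha\beta}=\min(\tau_\alpha,\tau_\beta)$. Define
\[
X=R^{1/2}\Lambda R^{-1/2},\qquad Y=R^{-1/2}\big(\Gamma\circ R+\diag(c_k^2)\big)R^{-1/2}.
\]
Two measures on complex antisymmetric $m\times m$ matrices $q$ are needed. Let $J$ be the direct sum of $n$ copies of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The measure $\mu_{\rm b}$ is the law of $UJU^T$, for $U$ Haar distributed on $U(m)$, divided by $\prod_{i=0}^{n-1}(2i)!$. The other is
\[
d\mu_{\rm e}(q)=(2\pi)^{-n/2}e^{-\frac14\tr(qq^*)^2}\prod_{\alpha<\beta}\frac{d^2q_{\alpha\beta}}\pi .
\]

\medskip\noindent
\textbf{Theorem 2.} \emph{Suppose that the number of spins is even and the pairs $(z_j,\tau_j)$ are distinct. In the bulk regime $\rho_N$ converges, for every $u\in(-1,1)$, to}
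\begin{align}
\rho^{\rm bulk}=\kappa_n&\int\frac{d\nu\,dR}{(\det R)^{m+1/2}}\,e^{-\frac12\tr Y-\frac12\tr X^TX}
\int d\mu_{\rm b}(q)\,e^{\frac12\sum_{\alpha,\beta}|q_{\alpha\beta}|^2(\Gamma_{\alpha\beta}+\zeta_\alpha\zeta_\beta)}\nonumber\\
&\times(\Pf q)^m\Pf\Big[\bar q_{\alpha\beta}\big(\Xi_{\alpha k,\beta l}+L_{\alpha k}^TRL_{\beta l}\big)\Big].\label{bulk}
\end{align}
\emph{In the edge regime $\rho_N$ converges to}
\begin{align}
\rho^{\rm edge}=\kappa_n&\int\frac{d\nu\,dR}{(\det R)^{m+1/2}}\,e^{-\frac14\tr(Y-X-X^T)^2}
\int d\mu_{\rm e}(q)\,e^{\frac12\sum_{\alpha,\beta}|q_{\alpha\beta}|^2(\Gamma_{\alpha\beta}-\zeta_\alpha-\zeta_\beta)}\nonumber\\
&\times(\Pf q)^m\Pf\Big[\bar q_{\alpha\beta}\Xi_{\alpha k,\beta l}+q^\sharp_{\alpha\beta}(L_{\alpha k}+R^{-1}T_{\alpha k})^TR\,(L_{\beta l}+R^{-1}T_{\beta l})\Big].\label{edge}
\end{align}
\emph{The integrals converge absolutely. The convergence is uniform for bounded $z_j$, provided points with equal times stay a fixed distance apart.}

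\medskip
For one real eigenvalue, (\ref{bulk}) equals $\pi^{-1}\int_0^\infty\!\int_0^\infty e^{-(b^2+c^2)/2}c\,db\,dc=1/\sqrt{2\pi}$. In the same case, at $\tau=0$, the second line of (\ref{edge}) is $|q_{12}|^2+c^2$, and integration gives
\[
\rho^{\rm edge}(x)=\frac{\erfc(\sqrt2x)}{2\sqrt{2\pi}}+\frac{e^{-x^2}(1+\operatorname{erf}x)}{4\sqrt\pi},
\]
in agreement with the edge profile in \cite{FN07}.

The limit (\ref{bulk}) does not involve $u$, and it has further symmetries. For unitary $q$, both $[|q_{\alpha\beta}|^2]$ and $R\circ R^{-1}$ are symmetric with unit row sums. So (\ref{bulk}) is unchanged when a term $\phi_\alpha+\phi_\beta$ is added to $\Gamma_{\alpha\beta}$, and it therefore depends on the times only through $|\tau_i-\tau_j|$.

If all points are spins then $\Lambda$ is diagonal, and positions and times enter only through $\Gamma_{\alpha\beta}+x_\alpha x_\beta$. By the same argument, every even bulk spin correlation is a function of the quantities
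\[
\Delta_{ij}=(x_i-x_j)^2+|\tau_i-\tau_j|
\]
alone. For two spins, with $R_{12}=r$, the second line of (\ref{bulk}) is $c_1c_2$ and the total exponent is $-(c_1^2+c_2^2+\Delta_{12})/(2(1-r^2))$. Thus
\[
\rho^{\rm bulk}=\frac1\pi\int_{-1}^1e^{-\Delta_{12}/(2(1-r^2))}\frac{dr}{\sqrt{1-r^2}}=\erfc\sqrt{\Delta_{12}/2},
\]
and (\ref{tz}) is recovered as the case $u=0$.

To prove Theorem 2, substitute $c\mapsto\sqrt\varepsilon\,c$ and $Q=q/\sqrt\varepsilon$ in (\ref{main}). The factor $\varepsilon$ arising from $c\,dc$, or $\sqrt\varepsilon$ from $dc$, is absorbed into the rows and columns $(k,\alpha)$ of $\Omega$ with $k\sim\alpha$ and $k$ marked. The remaining powers of $\varepsilon$ cancel between $(\Pf Q)^m$ and $\Pf\Omega$. The result is
\begin{equation}\label{split}
\rho_N=\kappa_n\int\frac{d\nu\,dR}{(\det R)^{m+1/2}}\,W_N\,I_N[F_N],
\end{equation}
where
\begin{align*}
W_N&=\det(1+\varepsilon Y)^{-N/2}\exp\Big(-\tfrac12\tr\big[(1+\varepsilon Y)^{-1}(s+X)^T(s+X)\big]+ns^2+s\tr Z\Big),\\
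I_N[F]&=\frac{e^{-ns^2-s\tr Z}}{\prod_{i=1}^n(N-2i)!}\big\langle P^{N-m}F(q)\big\rangle_Q,\\
F_N&=(\Pf q)^m\Pf\big[\bar q_{\alpha\beta}(\Xi_{\alpha k,\beta l}-\varepsilon T_{\alpha k}^T\Sigma^{-1}T_{\beta l})+q^\sharp_{\alpha\beta}M_{\alpha k}^TRM_{\beta l}\big].
\end{align*}
Here $\Sigma=R^{1/2}(1+\varepsilon Y)R^{1/2}$ and $M_{\alpha k}=L_{\alpha k}+\varepsilon(s+\Lambda)\Sigma^{-1}T_{\alpha k}$, and $P$ is formed from $s+Z$ and $C_{\alpha\beta}=1+\varepsilon\Gamma_{\alpha\beta}$. We find the limit of each factor, and then justify taking the limit under the integral. All estimates below are uniform in the sense of the theorem.

By the remark following (\ref{gr}), $F_N$ is a polynomial in $q,\bar q$ of bounded degree. Since $\Sigma^{-1}\le R^{-1}$, its coefficients are bounded, uniformly in $N$, by a power of $1+\|\Lambda\|+|c|+\|R^{-1}\|$. They converge, because $\varepsilon s\to0$ in the bulk and $\varepsilon s=1$ at the edge. The limit is the second line of (\ref{edge}) at the edge. In the bulk it is the second line of (\ref{bulk}) when $q$ is unitary, since then $q^\sharp=\bar q$. A Taylor expansion in $\varepsilon$ gives
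\begin{equation}\label{wl}
W_N\to e^{-\frac12\tr Y-\frac12\tr X^TX}\quad\text{(bulk)},\qquad
W_N\to e^{-\frac14\tr Y^2+\tr YX-\frac12\tr X^TX}\quad\text{(edge)}.
\end{equation}

Next consider $I_N[F]$ for a fixed monomial $F$. We have $P=(-1)^n\Pf(\mathsf K+\mathsf E)$, where
\[
\mathsf K=\begin{bmatrix}Q&s\\-s&-\bar Q\end{bmatrix},\qquad
\mathsf E=\begin{bmatrix}0&Z\\-Z&-\varepsilon\,\bar Q\circ\Gamma\end{bmatrix},\qquad
\mathsf K^{-1}=\begin{bmatrix}Q^*D^{-1}&-s\bar D^{-1}\\ sD^{-1}&-Q^T\bar D^{-1}\end{bmatrix},
\]
and $D=QQ^*+s^2$. Use the polar decomposition $Q=U\big(\diag(\sqrt{\lambda_i})\otimes1_2\big)JU^T$. Under the Gaussian measure $U$ may be taken Haar distributed, and independent of $\lambda_1,\dots,\lambda_n>0$, whose density is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^4e^{-\sum\lambda_i}$ \cite{Hua63}. For $\mathsf E=0$, $P$ reduces to $P_0=\prod_i(\lambda_i+s^2)$. Write
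\[
\lambda_i+s^2=N+\sqrt N\theta_i,\qquad D=N+\sqrt N\,\Theta .
\]

The region where some $|\theta_i|>\sqrt N/2$ is negligible. To see this, note that the singular values of $\mathsf K$ are the $\sqrt{\lambda_i+s^2}$, each four times. Therefore
\[
|P|\le\prod_i\big(\sqrt{\lambda_i+s^2}+\|\mathsf E\|\big)^2,\qquad\|\mathsf E\|=O(1+\varepsilon\|Q\|).
\]
The function $(a+u^2)e^{-a}$ of $a=\lambda_i/N\ge0$ has its only maximum at $a=1-u^2$. So the region contributes an amount exponentially small in $N$, even after allowing for $e^{-s\tr Z}=e^{O(\sqrt N)}$.

In the remaining region $A=\mathsf K^{-1}\mathsf E$ has norm $O(N^{-1/2})$, and
\[
\log(P/P_0)=\tfrac12\tr A-\tfrac14\tr A^2+O(N^{-3/2}),\qquad
\tr A=2s\tr(D^{-1}Z)+\varepsilon\tr\big(Q^T\bar D^{-1}(\bar Q\circ\Gamma)\big).
\]
It follows that $(N-m)\log(P/P_0)-s\tr Z=O(1+\|\Theta\|)$ throughout the region. For fixed $\theta$ and $U$, this quantity equals
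\begin{equation}\label{exp}
-u\tr\Theta Z-\tfrac12u^2\tr Z^2+\tfrac12\sum_{\alpha,\beta}|q_{\alpha\beta}|^2\big(\Gamma_{\alpha\beta}+(1-u^2)\zeta_\alpha\zeta_\beta\big)+o(1).
\end{equation}
The weight $P_0^{N-m}e^{-\sum\lambda_i}$ is proportional to $\prod_i(1+\theta_i/\sqrt N)^{N-m}e^{-\sqrt N\theta_i}$. This tends to $e^{-\sum\theta_i^2/2}=e^{-\frac14\tr\Theta^2}$, and has a Gaussian bound in the region. So dominated convergence applies to $I_N[F]$.

At the edge $\Theta=qq^*$, and Stirling's formula turns the normalized weight into $d\mu_{\rm e}$. Hence
\begin{equation}\label{ie}
I_N[F]\to e^{-\frac12\tr Z^2}\int d\mu_{\rm e}(q)\,e^{\frac12\sum|q_{\alpha\beta}|^2(\Gamma_{\alpha\beta}-\zeta_\alpha-\zeta_\beta)}F(q).
\end{equation}

In the bulk, the translation $\lambda_i\mapsto\lambda_i-s^2$ and the Laguerre case of Selberg's integral \cite{Fo10} give
\[
\langle P_0^{N-m}\rangle_Q\sim e^{ns^2}\,\frac{\prod_{i=1}^n(N-2i)!}{\prod_{i=0}^{n-1}(2i)!}.
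\]
In the limit $q=UJU^T$, and the $\theta_i$ have the eigenvalue density of the Gaussian symplectic ensemble. Thus, given $q$, the matrix $\Theta$ is Gaussian with weight $e^{-\frac14\tr\Theta^2}$ on the space of Hermitian matrices satisfying $\Theta=q\Theta^Tq^*$. The projection of $Z$ on the complexification of this space is $\frac12(Z+qZq^*)$, so that
\[
\langle e^{-u\tr\Theta Z}\rangle=\exp\Big(\tfrac12u^2\tr Z^2+\tfrac12u^2\sum_{\alpha,\beta}|q_{\alpha\beta}|^2\zeta_\alpha\zeta_\beta\Big).
\]
On combining this with (\ref{exp}) all dependence on $u$ cancels, leaving
\begin{equation}\label{ib}
I_N[F]\to\int d\mu_{\rm b}(q)\,e^{\frac12\sum|q_{\alpha\beta}|^2(\Gamma_{\alpha\beta}+\zeta_\alpha\zeta_\beta)}F(q).
\end{equation}
Since $\tr Z^2=\tr X^2$, (\ref{wl}), (\ref{ie}) and (\ref{ib}) show that the integrand of (\ref{split}) converges to that of (\ref{bulk}) or (\ref{edge}). They also show that $I_N[F_N]$ is bounded by a fixed power of $1+\|\Lambda\|+|c|+\|R^{-1}\|$.

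It remains to dominate (\ref{split}). Put $\mathcal N=2+\|X\|+\|Y\|$. We first check that $|c|$, $\|R^{-1}\|$ and $\|\Lambda\|$ are bounded by a constant times a power of $\mathcal N$. Factorize $\Gamma_{\alpha\beta}=\sum_ia^i_\alpha a^i_\beta$ with real $a^i$, and let $A_i=\diag(a^i_\alpha)$. Then
\[
\tr Y=\sum_i\|R^{1/2}A_iR^{-1/2}\|_{\rm HS}^2+\sum_kc_k^2(R^{-1})_{kk}.
\]
As $(R^{-1})_{kk}\ge1$, this bounds $|c|$.

The coordinate projection $\Pi_j$ on block $j$ is a polynomial in $\Lambda$ and the $A_i$, with coefficients independent of $b$. Indeed the $A_i$ separate different times, while at equal times the characteristic polynomials of the $\Lambda_j$ are coprime and free of $b$. Therefore $\|R^{1/2}\Pi_jR^{-1/2}\|_{\rm HS}^2$ is polynomially bounded in $\mathcal N$. The diagonal blocks of $R$ are identities, so this quantity equals $\tr\Pi_jR^{-1}$. This bounds $\|R^{-1}\|$, and then also $\Lambda=R^{-1/2}XR^{1/2}$.

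We claim next that for every $a>0$,
\begin{equation}\label{dom}
W_N=O(\mathcal N^{-a})\qquad\text{uniformly for }N\ge N_0(a).
\end{equation}
For $u=0$ this follows at once from $W_N\le\det(1+Y/N)^{-N/2}\exp\big(-\frac12\|X\|^2/(1+\|Y\|)\big)$.

For $u\ne0$ put $\ell=\log\det(1+\varepsilon Y)\ge0$ and $B=(1+X/s)^T(1+X/s)$. Let $\omega_i'$ be the eigenvalues of $B$, and $\omega_i$ those of $(1+\varepsilon Y)^{-1}B$. The eigenvalues of $X$ are the $\zeta_\alpha$, so
\begin{equation}\label{logs}
\sum_i\log\omega_i'=\ell+\sum_i\log\omega_i=\frac{2\tr Z}s+O(1/N).
\end{equation}
With $\varphi(\omega)=\omega-1-\log\omega$, it follows that
\begin{equation}\label{phi}
\log W_N=-\frac{(1-u^2)N}2\,\ell-\frac{s^2}2\sum_i\varphi(\omega_i)+O(1),\qquad
\tr X^TX=s^2\sum_i\varphi(\omega_i')+O(1).
\end{equation}
Set $h=\max_i|\log\omega_i|$ and $\vartheta=\sqrt Nh+\ell/\varepsilon$. Since $\varphi(\omega)\ge\frac14\min(|\log\omega|,\log^2\omega)$, we have $N\sum_i\varphi(\omega_i)\ge\frac14(\sqrt Nh-1)$. In the bulk $(1-u^2)N\ell=\ell/\varepsilon$. At the edge, (\ref{logs}) gives $\ell/\varepsilon\le m\sqrt Nh+O(1)$. So in both regimes
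\[
W_N=O(e^{-a_0\vartheta})\qquad\text{for some }a_0>0 .
\]
On the other hand $\varepsilon\le N^{-1/2}$ for large $N$, whence $|\log\omega_i'|\le h+\ell\le\vartheta/\sqrt N$. Together with $\varphi(\omega)\le e^{|\log\omega|}\log^2\omega$, the second equation in (\ref{phi}), and $\varepsilon\|Y\|\le\ell e^\ell$, this gives
\[
\mathcal N=O\big((1+\vartheta)e^{\vartheta/\sqrt N}\big).
\]
The last two displays imply (\ref{dom}).

For large $N$ the integrand of (\ref{split}) is therefore bounded by any prescribed negative power of $1+|b|+|c|$, uniformly in $R$. The domain of $R$ is bounded, and $\nu$ has a density of polynomial growth. Dominated convergence completes the proof of Theorem 2.

\medskip\noindent
\textbf{Corollary.} \emph{Fix finitely many distinct $\tau_j\ge0$ and either regime in (\ref{reg}). The real and complex eigenvalues of the matrices $G(1+\varepsilon\tau_j)-u\sqrt N$ converge jointly in distribution, as point processes. The limit is the unique process with correlations (\ref{bulk}), respectively (\ref{edge}). At the edge, the largest real eigenvalues of these matrices converge jointly to the largest real points of the limit.}

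\medskip
For the proof, recall that at one time the $k$-point correlations are Pfaffians of a $2\times2$ matrix kernel. In both regimes this kernel is bounded on bounded sets, uniformly in $N$ \cite{FN07,BS09,SW08,FM09}. By Hadamard's inequality the correlations are at most ${\rm const}^k\,k^{k/2}$ there. So the number of eigenvalues in a bounded set has exponential moments of all orders, uniformly in $N$. By H\"older's inequality the same is true of the total number over the given times.

The probability that two eigenvalues of one matrix lie in a given bounded set, within distance $\eta$ of each other, is $O(\eta)$. By the Cauchy--Schwarz inequality, the configurations excluded in Theorem 2 thus contribute $O(\sqrt\eta)$ to each joint factorial moment. All these moments therefore converge, and the exponential bound shows that they determine the limit.

Finally, the largest real eigenvalue minus $\sqrt N$ is tight at each single time \cite{RS14,PTZ17}. Convergence of the point processes then gives the last assertion.

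We remark that the stationary Ornstein--Uhlenbeck matrix process is $e^{-t/2}G(e^t)$, so the results apply to it after a rescaling. It is the natural version of May's model in which the couplings fluctuate in time. Our limits concern Gaussian entries, base points on the real axis, and finitely many times. We have not evaluated (\ref{bulk}) and (\ref{edge}) in closed form beyond the examples given. When all times coincide they equal the known Pfaffians \cite{FN07,BS09}, being limits of the same correlations.

In summary, the exact correlations found by Forrester and Nagao for one real Ginibre matrix extend to any finite number of times, in the form of integrals of Pfaffians. Formula (\ref{bulk}) provides a multi-time unitary group integral of the kind anticipated in \cite{TZ14}. Formula (\ref{edge}) determines the limiting joint law, at finitely many times, of the largest real eigenvalue.

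\end{document}
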